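# A Short Proof of the Upper Bound for Model-Based Best Arm Identification in Decreasing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fixed-budget best arm identification when each arm's expected loss is an unknown linear combination of known inverse powers of its pull count. Takemori, Umeda and Gopalan (2024, Theorem 4.4) bound the error probability of Sequential Halving with least squares extrapolation, using separate arguments for the unregularized and regularized estimators. We derive both bounds, with the stated constants or better, from one inequality that holds for every regularizer. The proof consists of a Chernoff bound and an elementary counting lemma, and it accounts for the reuse of samples across phases. The printed choice of regularizer in the original theorem lacks a square. We prove the corrected statement, prove the printed one for budgets above an explicit threshold, and show that the printed one can fail for smaller budgets.

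## 1 INTRODUCTION

Suppose that several learning algorithms share a limited number of evaluations, after which only one of them is kept. Each candidate improves with training, so its current loss can be a poor guide to its final loss. Decreasing bandits describe this situation by letting the mean loss of an arm depend on how often it has been pulled. Takemori et al. (2024) study best arm identification (BAI) under the model

$$\mathbb{E}[y_{i,\tau}]=\theta(i)^\top x(\tau),\qquad x(\tau)=(\tau^{-\rho_1},\dots,\tau^{-\rho_d})^\top, \tag{1}$$

with known exponents $\rho_j$ and unknown coefficients $\theta(i)\in\mathbb{R}^d$.

Their main upper bound, Theorem 4.4, concerns Sequential Halving (SH) with a least squares (LS) estimator. For $K$ arms and budget $T$, it bounds the error probability by $\exp(-\Omega(T/(\gamma H_2\log K)))$, where $H_2$ depends on the gaps and $\gamma$ only on the exponents.

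The original proof has two branches. Without regularization, it sets aside the best quarter of the surviving arms, applies Markov's inequality to the rest, and treats the last phase separately. With regularization, it constructs confidence intervals for all arms and phases and runs a second elimination argument by contradiction.

**Contributions.** We replace both branches by one argument with two steps.

1. A Chernoff bound, valid for every regularizer, shows that the probability that the $i$-th best arm appears at least as good as the best arm decays geometrically in $i$ (Proposition 4.1).
2. For such events, the probability that at least $m$ of them occur is at most $e$ times the geometric bound at index $m$, whatever their dependence (Lemma 4.2).

The best arm is eliminated only if all survivors appear at least as good, so the theorem follows (Theorem 4.3). The argument needs no auxiliary sets of arms, exceptional phase or confidence intervals. It uses only the number of survivors, which is deterministic, and thereby closes a gap in the original proof (Section 4.3).

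All proofs are in the Appendix, and none relies on a result from the bandit literature. We do not treat the separate theorems of Takemori et al. on sparse models and lower bounds.

## 2 RELATED WORK

Audibert et al. (2010) introduced the complexity $H_2$ for stationary BAI, and Karnin et al. (2013) introduced SH. The latter bound the number of arms that overtake the best one by a first moment argument and obtain a prefactor of order $\log K$. Our proof also starts from this count. Their algorithm, however, uses fresh samples in each phase, which allows them to condition on the surviving set. Zhao et al. (2023) extend the analysis of SH to nearly optimal arms.

Several works let the estimates retain earlier samples. Jamieson and Talwalkar (2016) give a deterministic guarantee in terms of envelopes for the estimation errors. Shahrampour et al. (2017, Theorem 1) and Kone et al. (2024) give probabilistic guarantees through union bounds over arms. For the halving schedule, their prefactors are of order $K\log K$. The theorem considered here requires both retained samples and a prefactor of order $\log K$.

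BAI with improving arms was studied by Cella et al. (2021) and Mussi et al. (2023), and Namura and Takemori (2026) apply the model (1) to Bayesian optimization. The closest work is Takemori et al. (2024). The algorithm, the constant $\gamma$, and the diagonal rescaling of the Gram matrix in Section A.1 are theirs. The decomposition of a ridge estimate into bias and noise is standard; see, e.g., Valko et al. (2013).

Sharp bounds on the probability that at least $m$ events occur, given only the marginals, go back to Hailperin (1965) and Rüger (1978); see Salako and Muhammad (2026) for a fixed-point formulation. Lemma 4.2 is a convenient form of such a bound for geometric marginals. Our contribution is its application to all arms, including those already eliminated, together with a treatment of the ridge bias that preserves the geometric decay.

## 3 PRELIMINARIES

### 3.1 Problem Setting

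There are $K\ge2$ arms and a budget of $T$ pulls. The $s$-th pull of arm $i$ reveals

$$y_{i,s}=\theta(i)^\top x(s)+\varepsilon_{i,s}.$$

The variables $\{\varepsilon_{i,s}\}_{1\le i\le K,\,1\le s\le T}$ are independent and $\sigma_0$-subgaussian with $\sigma_0>0$, that is, $\mathbb{E}[e^{\xi\varepsilon_{i,s}}]\le e^{\xi^2\sigma_0^2/2}$ for all real $\xi$. The whole array is defined, although the learner observes only part of it.

For a target pull count $\widetilde T$, put $\overline y_i=\theta(i)^\top x(\widetilde T)$. The learner returns an arm $\widehat i$, and errs if it differs from the minimizer $i^*$ of $\overline y_i$, which is assumed unique.

### 3.2 Assumptions

All of the following are among the hypotheses of Takemori et al. (2024).

- The exponents lie in $[0,1/2)$, and the matrix $\widetilde\Sigma=(1/(1-\rho_j-\rho_k))_{j,k}$ is nonsingular.
- The vectors $x(1),\dots,x(d)$ are linearly independent.
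- There is $B>0$ with $\|\theta(i)\|\le B$ for every $i$.

### 3.3 Problem Complexity

Label the arms so that $\overline y_1<\overline y_2\le\dots\le\overline y_K$. Thus $i^*=1$. Let $\Delta_i=\overline y_i-\overline y_1$ and $H_2=\max_{i\ge2}i\Delta_i^{-2}$. We use this definition in the form

$$\Delta_i^2\ge i/H_2\qquad(2\le i\le K). \tag{2}$$

### 3.4 Notation

We write $n=\lceil\log_2K\rceil$, $\|\cdot\|$ for the Euclidean norm, and $1_d$ for the identity matrix. For symmetric matrices, $\succeq$ is the positive semidefinite order and $\lambda_{\min}$ is the least eigenvalue. The formula for $x(\cdot)$ in (1) is used for all positive real arguments.

## 4 GENERAL LOSS MODEL

In this section, we first compare the estimates of two fixed arms, and then pass from these comparisons to the error probability.

### 4.1 Estimators and the Model Complexity

For a regularizer $\lambda\ge0$ and $d\le\tau\le T$, the LS estimate of $\overline y_i$ is

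$$\widehat y_i^{(\tau)}=x(\widetilde T)^\top V_\tau^{-1}\sum_{s=1}^{\tau}y_{i,s}x(s),\qquad V_\tau=\lambda1_d+\sum_{s=1}^{\tau}x(s)x(s)^\top. \tag{3}$$

This defines a random variable for every arm, whether or not the learner pulls it $\tau$ times. The model complexity is

$$\gamma=\sup_{\tau\ge d}\frac{d}{\lambda_{\min}(\widetilde\Sigma_\tau)},\qquad \widetilde\Sigma_\tau=\frac1\tau\sum_{s=1}^{\tau}x(s/\tau)x(s/\tau)^\top.$$

This is the constant $\gamma_{\boldsymbol\rho}$ of Takemori et al., and it is finite. Indeed, $\widetilde\Sigma_\tau$ is positive definite for $\tau\ge d$ by linear independence. Its entries are Riemann sums of the monotone integrable functions $v^{-\rho_j-\rho_k}$ on $(0,1]$, so it converges to the nonsingular matrix $\widetilde\Sigma$.

**Proposition 4.1 (Comparison of two arms).** *For $\lambda\ge0$, $d\le\tau\le\min(T,\widetilde T)$ and $2\le i\le K$,*

$$P\left(\widehat y_i^{(\tau)}\le\widehat y_1^{(\tau)}\right)\le\exp\left(\frac{\lambda B^2}{\sigma_0^2}-\frac{\tau\Delta_i^2}{4\sigma_0^2\gamma}\right).$$

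Regularization thus costs a factor that depends on neither $i$ nor $\tau$. This is why one argument covers every $\lambda$.

### 4.2 The Algorithm and Upper Bounds

> **Algorithm 1** SH with the LS estimator (Takemori et al., 2024)
>
> Start with $A_0=\{1,\dots,K\}$. For $r=0,\dots,n-1$:
>
> 1. Pull every arm of $A_r$ a further $t_r=\lfloor T/(|A_r|n)\rfloor$ times, and put $\tau_r=t_0+\dots+t_r$.
> 2. Form $A_{r+1}$ by keeping the $\lceil|A_r|/2\rceil$ arms of $A_r$ with the least $\widehat y_i^{(\tau_r)}$, breaking ties arbitrarily.
>
> Return the single element $\widehat i$ of $A_n$.

The numbers $|A_r|$, $t_r$ and $\tau_r$ are deterministic. By (2), Proposition 4.1 gives a bound that is geometric in $i$, which suggests the following lemma.

**Lemma 4.2 (Counting lemma).** *Let $a>0$ and $b\ge0$, and let $E_2,\dots,E_K$ be events with $P(E_i)\le e^{b-ai}$. Then, for every integer $m\ge1$,*

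$$P(\text{at least } m \text{ of the } E_i \text{ occur})\le e^{1+b-am}.$$

Applying the lemma once in each phase gives the main result.

**Theorem 4.3.** *Suppose that $t_0\ge d$ and $\widetilde T\ge\tau_{n-1}$, and put $U=T/(\sigma_0^2\gamma H_2n)$. For every $\lambda\ge0$, Algorithm 1 satisfies*

$$P(\widehat i\ne i^*)\le e\,n\exp\left(\frac{\lambda B^2}{\sigma_0^2}-\frac{U}{16}\right). \tag{4}$$

*In particular, the following hold.*

*(i) If $\lambda=0$, then $P(\widehat i\ne i^*)\le4n\exp(-U/2^4)$.*

*(ii) Let $p=2Kn\exp(-U/2^9)$, let $p<\delta<1$, and put*

$$\lambda(\delta)=\frac{2\sigma_0\sqrt{2\log(2Kn/\delta)}}{B}.$$

*If $\sqrt\lambda\le\lambda(\delta)$, then $P(\widehat i\ne i^*)\le p<\delta$.*

Statements (i) and (ii) give the two parts of Theorem 4.4 of Takemori et al. (2024), where $\delta$ is written as $(1+\varepsilon)p$. There is one correction. Their statement prints $\lambda=\lambda(\delta)$, whereas their proof uses $\sqrt\lambda\,B\le\sigma_0\sqrt{2\log(2Kn/\delta)}$, that is, $\sqrt\lambda\le\lambda(\delta)/2$. Part (ii) covers all of that range, as well as the choice $\lambda=\lambda(\delta)^2$.

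The next proposition deals with the printed choice and shows that a correction is necessary. It is not used in the proof of Theorem 4.3.

**Proposition 4.4 (The printed regularizer).** *In the setting of Theorem 4.3(ii), take instead $\lambda=\lambda(\delta)$.*

*(a) If $\lambda_{\min}(V_{t_0})\ge1$, then $P(\widehat i\ne i^*)\le p$. This condition holds whenever $\lambda(\delta)\ge1$ or $t_0^{1-2\max_j\rho_j}\ge\gamma/d$.*

*(b) There are instances with Gaussian noise, non-increasing mean losses in $[0,1]$, $p=1/4$ and $\delta=1/2$, whose error probability is arbitrarily close to $1$.*

### 4.3 Comparison with the Original Proof

Two steps in the original proof of part (i) (Takemori et al., 2024, Section E.2) need repair, and the present argument avoids both.

First, the expected number of arms overtaking the best one is computed there by summing unconditional probabilities over a subset of $A_r$. That subset is random, and it was selected using samples that enter the current estimates. We count over the fixed set $\{2,\dots,K\}$, so no conditioning arises.

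Second, their inequality (14) gives a $\sqrt2R/\sqrt\tau$-subgaussian variable the tail bound $\exp(-\tau\Delta_i^2/R^2)$, whereas the subgaussian property yields $\exp(-\tau\Delta_i^2/(4R^2))$. Proposition 4.1 includes the factor $4$, and Lemma 4.2 is sharp enough to recover the stated constant $2^4$ nonetheless.

## 5 CONCLUSION

We proved the upper bound for SH with LS extrapolation from a two-arm Chernoff bound and a counting lemma. The resulting inequality holds for every regularizer and keeps a logarithmic prefactor although samples are reused. The counting step needs only the marginal probabilities of pairwise comparisons, so it applies to any estimator satisfying a bound like Proposition 4.1.

# Appendix

## A PROOFS

This section contains the whole proof of Theorem 4.3.

### A.1 COMPARISON OF TWO ARMS

*Proof of Proposition 4.1.* Put $z=V_\tau^{-1}x(\widetilde T)$ and $w_s=z^\top x(s)$ for $1\le s\le\tau$. The matrix $D=\operatorname{diag}(\tau^{\rho_1},\dots,\tau^{\rho_d})$ satisfies $Dx(s)=x(s/\tau)$, so $DV_\tau D\succeq\tau\widetilde\Sigma_\tau\succeq(\tau d/\gamma)1_d$. Since the entries of $x(\widetilde T/\tau)$ lie in $(0,1]$,

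$$\|w\|^2+\lambda\|z\|^2=z^\top V_\tau z=x(\widetilde T/\tau)^\top(DV_\tau D)^{-1}x(\widetilde T/\tau)\le\gamma/\tau. \tag{5}$$

Substituting the loss model into (3) gives, for every arm $k$,

$$\widehat y_k^{(\tau)}=\overline y_k-\lambda z^\top\theta(k)+\sum_{s=1}^\tau w_s\varepsilon_{k,s}.$$

Hence, for $\xi\ge0$,

$$\begin{aligned}
P\left(\widehat y_i^{(\tau)}\le\widehat y_1^{(\tau)}\right)
&\le\mathbb{E}\exp\left(\xi\big(\widehat y_1^{(\tau)}-\widehat y_i^{(\tau)}\big)\right)\\
&\le\exp\left(-\xi\Delta_i+2\xi\lambda B\|z\|+\xi^2\sigma_0^2\|w\|^2\right)\\
&\le\exp\left(-\xi\Delta_i+\lambda B^2/\sigma_0^2+\xi^2\sigma_0^2\gamma/\tau\right).
\end{aligned}$$

The second line uses $\|\theta(i)-\theta(1)\|\le2B$ and the independent subgaussian noise. The third uses $2\xi B\|z\|\le B^2/\sigma_0^2+\xi^2\sigma_0^2\|z\|^2$ and (5). Take $\xi=\tau\Delta_i/(2\sigma_0^2\gamma)$. □

### A.2 COUNTING LEMMA

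*Proof of Lemma 4.2.* Let $F$ be the event in question, and assume $P(F)>0$. As $b\ge0$, we can write $P(F)=e^{b-au}$ with $u\ge0$. Each $P(F\cap E_i)$ is at most both $P(F)$ and $P(E_i)$, so

$$mP(F)\le\sum_{i=2}^KP(F\cap E_i)\le\sum_{i=2}^Ke^{b-a\max(u,i)}\le\int_0^\infty e^{b-a\max(u,v)}\,dv=\left(u+\frac1a\right)P(F).$$

Thus $au\ge am-1$, which is the assertion. □

### A.3 UPPER BOUNDS

*Proof of Theorem 4.3.* Fix a phase $r$, and let $E_i=\{\widehat y_i^{(\tau_r)}\le\widehat y_1^{(\tau_r)}\}$ for all $2\le i\le K$. By Proposition 4.1 and (2), we have $P(E_i)\le e^{b-ai}$ with

$$a=\frac{\tau_r}{4\sigma_0^2\gamma H_2},\qquad b=\frac{\lambda B^2}{\sigma_0^2}.$$

If arm $1$ is eliminated in phase $r$, then $E_i$ occurs for each of the $m=\lceil|A_r|/2\rceil$ arms in $A_{r+1}$. Since $t_r\ge t_0\ge1$ and $\lfloor v\rfloor\ge v/2$ for $v\ge1$,

$$m\tau_r\ge mt_r\ge\frac{|A_r|}{2}\cdot\frac{T}{2|A_r|n}=\frac{T}{4n},$$

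so $am\ge U/16$. By Lemma 4.2, arm $1$ is eliminated in phase $r$ with probability at most $e^{1+b-U/16}$. Summing over the $n$ phases proves (4).

Part (i) follows from $e<4$. In part (ii), the conditions $\sqrt\lambda\le\lambda(\delta)$ and $\delta>p$ give

$$b\le\lambda(\delta)^2B^2/\sigma_0^2=8\log(2Kn/\delta)<U/64. \tag{6}$$

The right side of (4) is then at most $en\,e^{-3U/64}\le p$, because $e<2K$. □

## B THE PRINTED REGULARIZER

*Proof of Proposition 4.4(a).* For $\tau\ge t_0$ we have $V_\tau\succeq V_{t_0}\succeq1_d$, so (5) bounds each of $\|z\|^2$ and $\|w\|^2$ by $\gamma/\tau$. In the last step of Section A.1, use instead

$$2\xi\lambda B\|z\|\le\lambda^2B^2/\sigma_0^2+\xi^2\sigma_0^2\|z\|^2.$$

Proposition 4.1, and hence (4), then hold with $\lambda^2$ and $2\gamma$ in place of $\lambda$ and $\gamma$ on their right sides. For $\lambda=\lambda(\delta)$, the computation in (6) bounds the error probability by $en\exp(U/64-U/32)\le p$.

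The two sufficient conditions follow from $V_\tau\succeq\lambda1_d$ and $V_\tau\succeq(\tau d/\gamma)D^{-2}$ at $\tau=t_0$. □

*Proof of Proposition 4.4(b).* Let $N\ge4$ be an integer and $\eta=1/N$. Take

$$K=d=2,\quad T=4,\quad\widetilde T=4^N,\quad(\rho_1,\rho_2)=(0,\eta),$$

$$\theta(1)=(0,1)^\top,\quad\theta(2)=(1/2,0)^\top,\quad B=1.$$

The assumptions of Section 3.2 hold, and $n=1$ and $t_0=2$. Since $x(\widetilde T)=(1,1/4)^\top$, arm $1$ is best, $\Delta_2=1/4$ and $H_2=32$. Let the noise be centered Gaussian with variance $\sigma_0^2=(2^{12}\gamma\log16)^{-1}$. Then $p=1/4$. With $\delta=1/2$, both $\sigma_0$ and $\lambda=\lambda(\delta)$ are absolute constant multiples of $\gamma^{-1/2}$. We let $N\to\infty$.

First, we estimate $\gamma$. The matrix $\widetilde\Sigma_2$ tends to the all-ones matrix $J$, which is singular, so $\gamma\to\infty$. For $\tau\ge2$, put $f_s=(\tau/s)^\eta$ and let $\bar f$ be the mean of $f_1,\dots,f_\tau$. Then

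$$\det\widetilde\Sigma_\tau=\frac1\tau\sum_{s=1}^\tau(f_s-\bar f)^2,\qquad\operatorname{Tr}\widetilde\Sigma_\tau\le1+\frac1{1-2\eta}\le3.$$

There are at least $\tau/3$ indices $s\le\tau/2$, and each satisfies

$$(\eta\log2)^2\le(f_s-f_{2s})^2\le2(f_s-\bar f)^2+2(f_{2s}-\bar f)^2.$$

Summing gives $\det\widetilde\Sigma_\tau\ge(\eta\log2)^2/12$. The least eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace, so $\gamma=O(\eta^{-2})$. Consequently $\sigma_0\to0$, $\lambda\to0$, and $\lambda\ge c\eta$ for an absolute constant $c>0$.

Next, we examine the estimates. Let $G=x(1)x(1)^\top+x(2)x(2)^\top$. Since $G\to2J$ and $\det G=(1-2^{-\eta})^2$, its eigenvalues satisfy $\mu_1\to4$ and $\mu_2=O(\eta^2)$. Therefore $V_2^{-1}G=(G+\lambda1_2)^{-1}G\to J/2$. The means $x(\widetilde T)^\top V_2^{-1}G\,\theta(i)$ of the two estimates thus satisfy

$$\mathbb{E}\big[\widehat y_1^{(2)}\big]\to\frac58,\qquad\mathbb{E}\big[\widehat y_2^{(2)}\big]\to\frac5{16}.$$

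Each estimate has variance

$$\sigma_0^2\,x(\widetilde T)^\top V_2^{-1}GV_2^{-1}x(\widetilde T)\le\sigma_0^2\|x(\widetilde T)\|^2\max\left(\frac1{\mu_1},\frac{\mu_2}{\lambda^2}\right)\to0.$$

By Chebyshev's inequality, the algorithm returns arm $2$ with probability tending to $1$. □
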